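# Local transfer of Radon data through thin sets of hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd model transfer learning as the lifting of a function from one data space to another, with the inverse Radon transform as a motivating example. Their axioms force the value of a lifting at a point to depend only on the data near a closed set of measure zero. Radon inversion in even dimensions is not local, so it is not clear that it fits these axioms at all. We determine exactly how thin the set of hyperplanes in an inversion formula can be. In the plane, there is a formula carried by a compact set of lines whose $r$-neighborhood has measure $O(r\log^a(1/r))$ if and only if $a>3$. In higher even dimensions the condition is $a>1$. The formulas are explicit and need no more smoothness than Radon's. It follows that even dimensional Radon inversion is a lifting in a joint data space with every regularity exponent $q_2<1$, and with no exponent $q_2\ge1$. The planar lower bound rests on a sharp inequality for logarithmic capacity.

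## 1 Introduction

In many learning problems a function is observed on one space and a related function is wanted on another. Mhaskar [13], and Mhaskar and O'Dowd [14], describe this situation by a *joint data space*: two orthonormal systems, connection coefficients between them, and a joint heat kernel with a Gaussian bound in terms of a joint distance $d_{1,2}$. The main theorem of [14] (see also [18, Chapter 3]) states where a function known on a part of the base space can be lifted, and how smooth the lifting is. An essential hypothesis is *joint regularity*: the set $\{y:d_{1,2}(x,y)\le r\}$ must have measure $O(r^{q_2})$ for some $q_2>0$. The larger $q_2$ is, the less data is needed to lift a function near $x$.

The inverse Radon transform is a principal motivation in [14], but it is not shown there to define a joint data space. In odd dimensions, $f(x)$ is computed from the hyperplanes passing arbitrarily near $x$, which corresponds to $q_2=1$. In even dimensions those hyperplanes do not determine $f(x)$ [15, Chapter VI], and the classical formula uses all hyperplanes. Recent work on this interior problem includes [3, 9].

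For compactly supported functions, however, Radon data are redundant, and inversion formulas are not unique. Noo, Defrise, Clackdoyle and Kudo [17] found that exact and stable reconstruction at a point of the plane does not need all lines. Further formulas appear in [6, 16], and [5] is a survey. For instance, the lines meeting a chord through the point suffice [16]. As far as we know, all existing formulas in even dimensions use a set of positive measure, which joint regularity excludes.

This paper answers two questions: (1) how thin can the set of hyperplanes in an even dimensional inversion formula be, and (2) for which $q_2$ is Radon inversion a lifting in a joint data space? The answer to the first is an integral test, which is different in the plane and in higher dimensions. The answer to the second is $q_2<1$.

Several ingredients have precedents. Our Cantor sets are produced by compositions of quadratic maps, like those of Goncharov [8]. We let the maps depend on a parameter through fast decreasing polynomials, in the spirit of [11]. A model for the outcome was Avila's limit periodic operators [1], whose spectrum has measure zero at every non-zero coupling. The estimate of moment determinants by transfinite diameter is due to Pólya [19], and was used with an analytic parameter by Sadullaev and Chirka [21]. Boman [4] applied moment conditions and Hankel matrices to Radon transforms supported on hypersurfaces. Related questions on the supports of pluriharmonic measures are studied in [2].

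Section 2 recalls joint data spaces. Section 3 introduces inversion sets and a recipe for inversion formulas. The main results are stated in Section 4 and proved in Section 5. The Appendix lists the classical facts that we use.

## 2 Joint data spaces

The definitions of data spaces, joint data spaces and liftings are those of [14].

**The constant convention.** The letter $c$ denotes positive constants which may change from one occurrence to the next. They may depend on fixed objects, such as the dimension, the function $w$ below, and the kernel or space under discussion. We write $A\lesssim B$ for $A\le cB$. A norm of a function without a subscript is the supremum norm.

**Definition 1.** Let $(\mathbb X,d)$ be a compact metric space with a probability measure $\mu^*$. Let $\{\phi_k\}$ be continuous and orthonormal, and let $0=\lambda_0\le\lambda_1\le\cdots\to\infty$. These form a **data space** $\Xi$ with exponent $q$ if metric spheres have measure zero, balls of radius $r$ have measure $\lesssim r^q$, and
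$$\Big|\sum_ke^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\lesssim t^{-q/2}\exp(-c\,d(x,y)^2/t),\qquad 0<t\le1 .$$
We write $\Pi_n(\Xi)=\operatorname{span}\{\phi_k:\lambda_k<n\}$.

From now on $q\ge2$ is an integer, $\mu$ is the rotation invariant probability measure on $\mathbb S^{q-1}$, and $\mathcal P_m$ is the space of spherical polynomials of degree at most $m$. The Radon transform of a function $f$ on $\mathbb R^q$ is
$$Rf(\omega,p)=\int_{x\cdot\omega=p}f,\qquad(\omega,p)\in\mathbb Y=\mathbb S^{q-1}\times\mathbb R .$$

**Example 1.** The target space $\Xi_1$ is the ball $\mathbb X_1=\{x\in\mathbb R^q:|x|\le1/2\}$. We identify it with a hemisphere of $\mathbb S^q$ by $x\mapsto(2x,\sqrt{1-4|x|^2})$, and use the geodesic distance $d_1$ and the normalized volume $\mu_1^*$. The $\phi_{1,j}$ form a basis of the real spherical harmonics that are even in the last variable. Thus $\phi_{1,j}$ is an orthogonal polynomial in $x$ of some degree $m_j$, and $\lambda_{1,j}^2=m_j(m_j+q-1)$.

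The base space $\Xi_2$ is the cylinder $\mathbb X_2=\mathbb S^{q-1}\times[-2,2]$. We write its points as $(\omega,s)$ with $s=2\cos\varphi$, and use the Riemannian distance $d_2$ and the normalized volume $\mu_2^*$ of $\mathbb S^{q-1}\times[0,\pi]$. The $\phi_{2,k}$ are the normalized products $Y(\omega)\cos l\varphi$, where $Y$ runs through a basis of real spherical harmonics. If $Y$ has degree $m$, then $\lambda_{2,k}^2=m(m+q-2)+l^2$.

These are the quotients by a reflection of the closed manifolds $\mathbb S^q$ and $\mathbb S^{q-1}\times\mathbb S^1$. Hence both are data spaces with exponent $q$. They also have the partition of unity and strong product properties of [14]. ∎

**Definition 2.** Let $d_{1,2}:\mathbb X_1\times\mathbb X_2\to[0,\infty)$ be $1$-Lipschitz in each variable. Let $\mathbf A=(A_{j,k})$ and $\mathbf L=(\ell_{j,k})$ be matrices, where $\ell_{j,k}\ge0$ and only finitely many $\ell_{j,k}$ lie below any given bound. Then $(\Xi_1,\Xi_2,d_{1,2},\mathbf A,\mathbf L)$ is a **joint data space** with positive exponents $(Q,q_1,q_2)$ if the following hold uniformly in $x\in\mathbb X_1$ and $y\in\mathbb X_2$.

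1. (Joint regularity) $\mu_1^*\{d_{1,2}(\cdot,y)\le r\}\lesssim r^{q_1}$ and $\mu_2^*\{d_{1,2}(x,\cdot)\le r\}\lesssim r^{q_2}$.
2. (Variation bound) $\sum_{\ell_{j,k}<n}|A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)|\lesssim n^Q$.
3. (Joint Gaussian upper bound) The kernel $K_t(x,y)=\sum_{j,k}e^{-\ell_{j,k}^2t}A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y)$ satisfies $|K_t(x,y)|\lesssim t^{-c}\exp(-c\,d_{1,2}(x,y)^2/t)$.

Fix a smooth even function $h:\mathbb R\to[0,1]$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. Put
$$\Phi_n(x,y)=\sum_{j,k}h(\ell_{j,k}/n)A_{j,k}\phi_{1,j}(x)\phi_{2,k}(y),\qquad\sigma_n(g)(x)=\int\Phi_n(x,y)g(y)\,d\mu_2^*(y).$$

**Proposition 1** ([13], [14, Section 3]). *For every integer $S>Q+1$ and every $n\ge1$,*
$$|\Phi_n(x,y)|\lesssim n^Q\max(1,n\,d_{1,2}(x,y))^{-S}.$$

**Definition 3.** The **lifting** of $g$ is $\mathcal E(g)=\lim_n\sigma_n(g)$, where the limit exists. The **polynomial preservation condition** holds if, for some $c^*$ and all $P\in\Pi_n(\Xi_2)$, the function $\sigma_m(P)$ is independent of $m\ge c^*n$.

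We say that a joint data space over the spaces of Example 1 **inverts $R$** if it satisfies this condition and $\mathcal E(Rf)=f$ for every smooth $f$ supported in the interior of $\mathbb X_1$.

## 3 Inversion sets

We equip $\mathbb Y$ with its Riemannian distance and the measure $d\mu\,dp$. For a compact set $Z\subset\mathbb Y$, let $V(Z,r)$ be the measure of its closed $r$-neighborhood, and let $Z_p=\{\omega:(\omega,p)\in Z\}$.

**Definition 4.** An **inversion kernel** is a compactly supported distribution $\mathcal K$ on $\mathbb Y$ such that $\langle\mathcal K,Rf\rangle=f(0)$ for all smooth $f$ supported in the open unit ball. An **inversion set** is a compact set $Z=-Z$ which contains the support of an inversion kernel.

The symmetry only records that $(\omega,p)$ and $(-\omega,-p)$ are the same hyperplane. By the Hahn–Banach theorem, a symmetric compact $Z$ is an inversion set whenever $|f(0)|$ is bounded by a constant times the maximum over $Z$ of finitely many derivatives of $Rf$. Our lower bounds therefore apply to all such stability estimates.

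**Example 2.** For odd $q$, the classical formula shows that $Z=\mathbb S^{q-1}\times\{0\}$ is an inversion set, and $V(Z,r)=2r$. For even $q$, the classical formula (A.1) uses all of $\mathbb S^{q-1}\times[-1,1]$. ∎

Radon's formula averages uniformly over the hyperplanes tangent to a sphere of radius $|p|$. Other averages will do as well.

**Definition 5.** A family $\{\nu_p\}_{|p|\le1}$ of probability measures on $\mathbb S^{q-1}$ is **balanced** if $\nu_0=\mu$ and, for every $m\ge0$ and $P\in\mathcal P_m$, the function $c_P(p)=\int P\,d\nu_p$ is an even polynomial of degree at most $m$.

**Proposition 2.** *Let $q$ be even, let $\{\nu_p\}$ be balanced, and let $\gamma_q$ be the constant in (A.1). For $g\in C^\infty(\mathbb Y)$ put*
$$F_g(p)=\int\partial_p^{q-2}g(\omega,p)\,d\nu_p(\omega),\qquad\langle\mathcal K,g\rangle=\gamma_q\ \mathrm{p.v.}\!\int_{-1}^1\frac{F_g'(p)}p\,dp.\tag{1}$$
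*Then $\mathcal K$ is an inversion kernel and $\langle\mathcal K,1\rangle=0$. It is supported in any closed set $Z$ such that $\operatorname{supp}\nu_p\subset Z_p$ for all $|p|\le1$. For $0<\epsilon<1$,*
$$|\langle\mathcal K,g\rangle|\le c(\epsilon)\,\|g\|_{C^{q-1+\epsilon}(\mathbb S^{q-1}\times[-1,1])}.\tag{2}$$

The choice $\nu_p=\mu$ gives the classical formula, for which (2) fails when $\epsilon=0$. So a change of averages costs no smoothness on the Hölder scale.

**Example 3.** Let $q=2$, and let $\nu_p$ be the law of
$$\Big(\pm\sqrt{1-(1-p^2)\sin^2t},\ \sqrt{1-p^2}\,\sin t\Big),$$
where the sign and $t\in[0,2\pi]$ are independent and uniform. The integral of $\omega_1^i\omega_2^j$ vanishes unless $i$ and $j$ are even, and then it is an even polynomial of degree at most $i+j$. Thus the family is balanced, and $Z^*=\{(\omega,p):|p|\le|\omega_1|\}$ is an inversion set. This is the set of lines meeting a diameter, which is used in [16]. ∎

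## 4 Thin inversion sets and liftings

Our main theorem identifies the possible sizes of an inversion set.

**Theorem 1.** *Let $q$ be even and let $w:(0,1]\to[1,\infty)$ be non-increasing. There is an inversion set $Z$ with*
$$V(Z,r)\lesssim r\,w(r),\qquad0<r\le1,$$
*if and only if*
$$\int_0^1\frac{\log^2(1/r)}{r\,w(r)}\,dr<\infty\qquad\text{when }q=2,\tag{3}$$
$$\int_0^1\frac{dr}{r\,w(r)}<\infty\qquad\text{when }q\ge4.\tag{4}$$
*When the condition holds, the kernel can be taken in the form (1), so that it satisfies (2).*

**Remark 1.** For $w(r)=\log^a(e/r)$, the conditions read $a>3$ and $a>1$. In particular, there are inversion sets of Minkowski dimension $q-1$ in every dimension. In the plane, (1) recovers $f(0)$ from the values of $Rf$ on a compact set of lines of dimension one. Recovery at other points follows by translation, as in Section 5.4, and the set moves with the point. ∎

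The necessity of (3) comes from the following inequality. We regard $\mathbb S^1$ as a subset of $\mathbb C$ and write $\operatorname{cap}$ for logarithmic capacity, so that $\operatorname{cap}\mathbb S^1=1$.

**Theorem 2.** *Every inversion set in the plane satisfies*
$$\int_{-1}^1\log\frac1{\operatorname{cap}Z_p}\ \frac{dp}{p^2\sqrt{1-p^2}}\le\frac\pi2.\tag{5}$$
*Equality holds for the set $Z^*$ of Example 3.*

**Remark 2.** If $Z$ has $\sigma$-finite length, then almost every $Z_p$ is countable and has capacity zero. Hence a planar inversion set never has $\sigma$-finite length. ∎

We now return to transfer learning.

**Theorem 3.** *Let $q$ be even, and let $\Xi_1,\Xi_2$ be as in Example 1.*

(a) *There is a joint data space which inverts $R$ and satisfies joint regularity for all $q_1,q_2\in(0,1)$. In fact, both measures in that condition are $\lesssim r\log^4(e/r)$ for $r\le1$. Moreover, $\lambda_{1,j}\le\sqrt q\,\ell_{j,k}$ for all $j,k$.*

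(b) *Every joint data space which inverts $R$ has $q_2<1$.*

**Remark 3.** The space in (a) meets all the structural hypotheses of the main theorem of [14]. The lifting on a ball of radius $r$ about $x$ depends only on the data in $\{d_{1,2}(x,\cdot)\le2r\}$, a set of measure $\lesssim r\log^4(e/r)$. For odd $q$, the proof of (a) applied to the classical kernel gives $q_1=q_2=1$. ∎

**Remark 4.** Rotation invariance has to be given up. By Lemma 4 below, the slices $Z_p$, $|p|<1$, of an inversion set are non-empty. So the support of a rotation invariant inversion kernel has positive measure. The proof of (b) then shows that for even $q$, a joint data space that inverts $R$ cannot have a lifting which commutes with rotations, whatever its exponents. This rules out the inverse given by the singular value decomposition. ∎

## 5 Proofs

Throughout this section $q$ is even.

### 5.1 Balanced families

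*Proof of Proposition 2.* Expand $G=\partial_p^{q-2}g=\sum_YG_Y(p)Y(\omega)$ in spherical harmonics. Then $F_g=\sum_YG_Yc_Y$. By Markov's inequality, this series converges with all its derivatives on $[-1,1]$. Hence (1) makes sense. The statements on the support and on $\langle\mathcal K,1\rangle$ are clear.

Let $g=Rf$, with $f$ supported in the open unit ball, and let $Y$ have degree $m\ge1$. By the moment conditions in Appendix A.1, $G_Y\in C_c^\infty(-1,1)$ is orthogonal to all polynomials of degree less than $m$. Since $c_Y$ is even and $c_Y(0)=0$, the quotient $c_Y/p^2$ is such a polynomial. Therefore
$$\int_{-1}^1\frac{(G_Yc_Y)'}{p}\,dp=\int_{-1}^1G_Y\,\frac{c_Y}{p^2}\,dp=0 .$$
The remaining term, $Y=1$, contributes $f(0)$ by (A.1).

To prove (2), suppose that the norm on its right side is $1$. Put $\Delta(p)=F_g(p)+F_g(-p)-2F_g(0)$. Integration by parts shows that the principal value in (1) equals $\Delta(1)+\int_0^1\Delta(p)p^{-2}dp$. Since $\nu_{-p}=\nu_p$,
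$$\Delta(p)=\int\big[G(\cdot,p)+G(\cdot,-p)-2G(\cdot,0)\big]d\nu_p+2\int G(\cdot,0)\,d(\nu_p-\mu).$$
The first term is $O(p^{1+\epsilon})$. For $P\in\mathcal P_m$, Bernstein's inequality and the evenness of $c_P$ give $|c_P(p)-c_P(0)|\lesssim\min(1,m^2p^2)\|P\|$. By Jackson's theorem, the second term is therefore
$$\lesssim\sum_{j\ge0}2^{-j(1+\epsilon)}\min(1,4^jp^2)\lesssim p^{1+\epsilon}.$$
This proves (2). ∎

### 5.2 Construction of thin families

For $0<t\le1$, let $J$ be the least odd integer with $J\ge6/t$, and define
$$\beta_t(2\sin\varphi)=\Big(\frac{\sin J\varphi}{J\sin\varphi}\Big)^2 .$$
For $t>1$, put $\beta_t=1$. Each $\beta_t$ is an even polynomial of degree at most $14/t$, with $\beta_t(0)=1$ and $0\le\beta_t\le1$ on $[-2,2]$. Also,
$$\beta_t(p)\le1/8\qquad\text{if }t\le1\text{ and }t\le|p|\le2.\tag{6}$$

Call a sequence $\{b_k\}_{k\ge1}$ of even polynomials *admissible* if
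$$b_k(0)=1,\qquad0\le b_k\le1\ \text{ on }[-2,2],\qquad\sum_k2^{-k}\deg b_k\le1/4 .$$
Given such a sequence and $p\in[-1,1]$, define maps of $[0,\pi]$ into itself by
$$\Gamma_{k,\pm1}(\theta)=\arccos\big(\pm b_k(p)\cos(\theta/2)\big).$$
Differentiation shows that they are Lipschitz in $\theta$ with constant $b_k(p)/2$. So for each sequence $\varepsilon=(\varepsilon_k)$ of signs, the limit
$$\vartheta_\varepsilon(p)=\lim_{k\to\infty}\Gamma_{1,\varepsilon_1}\circ\cdots\circ\Gamma_{k,\varepsilon_k}(0)$$
exists. An *address* is a tuple $a=(\iota,\eta,\eta',\varepsilon)$ with $\iota\in\{0,1,2,3\}$ and $\eta,\eta'=\pm1$. Put
$$\Theta_a(p)=\tfrac14\big(2\pi\iota+\eta\,\vartheta_\varepsilon(p)+2\eta'\arcsin(p/2)\big)\in\mathbb R/2\pi\mathbb Z .$$
Distances between such angles are measured on the circle. In a random address, all digits are independent and uniform. A *$k$-cell* is a set of addresses with prescribed $\iota,\eta,\eta',\varepsilon_1,\dots,\varepsilon_k$. There are $2^{k+4}$ such cells.

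**Lemma 1.** *Let $\{b_k\}$ be admissible and $p,p'\in[-1,1]$.*

(a) $\frac18|p-p'|\le|\Theta_a(p)-\Theta_a(p')|\le\frac12|p-p'|$.

(b) *If $a,a'$ lie in one $k$-cell, then $|\Theta_a(p)-\Theta_{a'}(p)|\le2^{-k}b_1(p)\cdots b_k(p)$.*

(c) *For a random address, $\Theta_a(0)$ is uniform on the circle. For any $\theta$ and $t\ge2^{-k}$, at most $c2^kt$ of the $k$-cells contain an address with $|\Theta_a(0)-\theta|\le t$.*

(d) *For $m\in\mathbb Z$, the expectation $\mathbb E\,e^{im\Theta_a(p)}$ is an even polynomial in $p$ of degree at most $|m|$.*

*Proof.* By (A.2), $\Gamma_{k,\pm1}(\theta)$ is Lipschitz in $p\in[-1,1]$ with constant $\deg b_k$. Hence $\vartheta_\varepsilon$ has Lipschitz constant at most $\sum_k2^{1-k}\deg b_k\le1/2$. The derivative of $2\arcsin(p/2)$ lies in $[1,2/\sqrt3]$. This proves (a).

Part (b) follows from the Lipschitz bound in $\theta$.

At $p=0$, the two maps are $\theta/2$ and $\pi-\theta/2$. Their $k$-fold compositions take $[0,\pi]$ onto its $2^k$ dyadic subintervals. So the images of the $k$-cells are $2^{k+3}$ equal arcs which tile the circle, each occurring twice. This proves (c).

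The expectation in (d) vanishes unless $|m|=4l$ for an integer $l$. In that case it equals
$$T_l(1-p^2/2)\ \mathbb E\,T_l(x_0),$$
where $T_l$ is the Chebyshev polynomial and $x_0=\cos\vartheta_\varepsilon(p)$. Let $x_k$ be the cosine of the limit obtained by omitting the first $k$ maps. It does not depend on $\varepsilon_1,\dots,\varepsilon_k$, and
$$x_{k-1}=\varepsilon_k\,b_k(p)\sqrt{(1+x_k)/2}.$$
Consider a polynomial in $(x_{k-1},p)$ of degree at most $l2^{1-k}$ in $x_{k-1}$. Averaging over $\varepsilon_k$ removes the odd powers of $x_{k-1}$ and replaces $x_{k-1}^{2i}$ by $b_k^{2i}((1+x_k)/2)^i$. The result has degree at most $l2^{-k}$ in $x_k$, and its degree in $p$ has increased by at most $l2^{1-k}\deg b_k$. Starting from $T_l(x_0)$, after finitely many steps we reach an even polynomial in $p$ alone, of degree at most $l/2$. Since $2l+l/2\le|m|$, (d) follows. ∎

Identify $\mathbb R^q$ with $\mathbb C^{q/2}$, and write $\omega_j$ for the complex coordinates of $\omega$. Let $\nu_p$ be the law of
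$$\big(|\zeta_1|e^{i\Theta_{a_1}(p)},\dots,|\zeta_{q/2}|e^{i\Theta_{a_{q/2}}(p)}\big),\tag{7}$$
where $\zeta$ has law $\mu$, the $a_j$ are random addresses, and all of these are independent. Under $\mu$, the arguments of the coordinates are independent, uniform, and independent of the moduli. So $\nu_0=\mu$ by Lemma 1(c). Applying Lemma 1(d) to monomials in $\omega_j$ and $\overline{\omega_j}$, we see that $\{\nu_p\}$ is balanced.

Let $Z$ be the set of all $(\omega,p)$ with $|p|\le1$ and $\omega$ of the form (7), and let $E_p=\{\Theta_a(p)\}_a$. By Lemma 1(a) and (b), $Z$ is a continuous image of a compact space. It is symmetric because $E_{-p}=E_p=E_p+\pi$. By Proposition 2, **$Z$ is an inversion set for every admissible sequence.**

For $z\ne0$ and $\rho\ge0$ we have $|\arg z-\theta|\le\pi|z-\rho e^{i\theta}|/|z|$. Hence, if $\operatorname{dist}((\omega,p),Z)\le r$, there is $p'\in[-1,1]$ such that
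$$|p-p'|\le r,\qquad\operatorname{dist}(\arg\omega_j,E_{p'})\le\pi r/|\omega_j|\quad\text{whenever }\omega_j\ne0.\tag{8}$$

It remains to choose the $b_k$. We write $w_k=w(2^{-k})$.

**Lemma 2.** *Let $q$ be any even dimension, and suppose that the integral in (3) is finite. There is an admissible sequence such that, uniformly in $\omega$,*
$$\big|\{p\in\mathbb R:\operatorname{dist}((\omega,p),Z)\le r\}\big|\lesssim r\,w(r),\qquad0<r\le1.\tag{9}$$

*Proof.* By monotonicity, $\sum_kk^2/w_k<\infty$. For $N\ge1$ define $M_N$ by
$$\frac1{M_N}=\sum_{j>N/2}\frac1{w_j}.$$
Then $M_N$ is non-decreasing and tends to infinity, $NM_N\le2w_N$, and $\sum_NN/M_N\le2\sum_jj^2/w_j<\infty$. Put
$$b_k=\prod_{N>k}\beta_{LM_N2^{-k}}.$$
Only finitely many factors differ from $1$, and $\sum_k2^{-k}\deg b_k\le(14/L)\sum_NN/M_N$. Choose $L$ so large that the sequence is admissible and $LM_1\ge1$.

Fix $\theta$ and $N\ge1$, and put $\delta=2^{-N}$. We claim that
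$$W=\{p\in[-1,1]:\operatorname{dist}(\theta,E_p)\le\delta\}$$
is covered by $\lesssim w_N$ intervals of length $\delta$.

Put $t_k=LM_N2^{-k}$, so that $t_0\ge1$. The range $|p|\le t_N$ needs $\lesssim M_N$ intervals. Let $1\le k\le N$, and let $p\in W$ satisfy $t_k\le|p|\le t_{k-1}$. Choose an address $a$ with $|\Theta_a(p)-\theta|\le\delta$. By Lemma 1(a),
$$|\Theta_a(0)-\theta|\le\delta+t_k\le2t_k .$$
By Lemma 1(c), $a$ lies in one of $\lesssim M_N$ $k$-cells, and this list of cells does not depend on $p$. Fix a representative $a'$ of each of them.

By (6), at least $N-k$ factors of $b_k(p)$ are at most $1/8$, so $2^{-k}b_k(p)\le\delta$. Lemma 1(b) gives $|\Theta_{a'}(p)-\theta|\le2\delta$ for the representative of the cell of $a$. By Lemma 1(a), this confines $p$ to a set of diameter at most $32\delta$ determined by $a'$. Thus each $k$ needs $\lesssim M_N$ intervals. The total is $\lesssim NM_N\lesssim w_N$, as claimed.

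Given $\omega$, choose $j$ with $|\omega_j|^2\ge2/q$. For small $r$, choose $N$ with $\pi r/|\omega_j|\le2^{-N}<2\pi r/|\omega_j|$. Then $w_N\le w(r)$. By (8), the set in (9) lies within distance $r$ of the set $W$ for $\theta=\arg\omega_j$. This proves (9) for small $r$. For the remaining $r$ it is trivial. ∎

In higher dimensions two angles are thinned at once, and less is required of each.

**Lemma 3.** *If $q\ge4$ and (4) holds, there is an admissible sequence with $V(Z,r)\lesssim r\,w(r)$.*

*Proof.* We have $\sum_k1/w_k<\infty$. So $b_k=\beta_{Lw_k2^{-k}}$ is admissible for a large $L\ge1$. By monotonicity it is enough to consider $r=2^{-N}$. Put $t_k=Lw_N2^{-k}$.

Let $1\le k\le N$ and $t_k\le|p|\le\min(1,t_{k-1})$. By (6), $b_i(p)\le1/8$ for $k\le i\le N$. Put $l=k+\lceil(N-k)/4\rceil$. By Lemma 1(b), each $l$-cell contributes to $E_p$ a set of diameter at most $2^{-l}8^{k-l}\le r$. So for $u\ge r$, the $u$-neighborhood of $E_p$ has length $\lesssim2^lu$.

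If $\operatorname{dist}((\omega,p),Z)\le r$, then (8) and Lemma 1(a) give $\operatorname{dist}(\arg\omega_j,E_p)\le4r/|\omega_j|$ for $j=1,2$. Conditioning on the moduli, we find that the set of these $\omega$ has measure
$$\lesssim(2^lr)^2\int\frac{d\mu(\omega)}{|\omega_1||\omega_2|}\lesssim2^{-3(N-k)/2}.$$
The integral is finite because $1/|z_1z_2|$ is homogeneous and locally integrable on $\mathbb C^{q/2}$. Consequently,
$$V(Z,r)\lesssim r+t_N+\sum_{k=1}^Nt_k2^{-3(N-k)/2}\lesssim2^{-N}w_N\sum_{k\le N}2^{-(N-k)/2}\lesssim r\,w(r).\qquad∎$$

### 5.3 Lower bounds

The first step is a partial converse of Proposition 2.

**Lemma 4.** *Let $Z$ be an inversion set. There are distributions $u_p$ on $\mathbb S^{q-1}$, $|p|\le1$, with the following properties.*

(a) *We have $u_0=\mu$ and $u_p(1)=1$. For $P\in\mathcal P_m$, $u_p(P)$ is a polynomial in $p$ of degree at most $m+q-2$.*

(b) *For $P\in\mathcal P_m$, $|u_p(P)|\lesssim(m+1)^c\|P\|$ uniformly in $p$.*

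(c) *For $|p|<1$, $\operatorname{supp}u_p\subset Z_p$. In particular, $Z_p\ne\emptyset$.*

*Proof.* Radon transforms are even, so by symmetrizing we obtain an even inversion kernel $\mathcal K$ supported in $Z$. Put $\mathcal U=p^q\mathcal K/(\gamma_q(q-1)!)$. For a spherical polynomial $P$, let $U_P$ be the distribution $\psi\mapsto\langle\mathcal U,P\otimes\psi\rangle$ on $(-1,1)$.

Let $Y$ be a spherical harmonic of degree $m\ge1$. The distribution $K_Y:\psi\mapsto\langle\mathcal K,Y\otimes\psi\rangle$ has parity $(-1)^m$. Suppose that $\psi\in C_c^\infty(-1,1)$ has this parity and that its moments of order less than $m$ vanish. By Appendix A.1, $Y\otimes\psi=Rf$ with $f$ supported in the open unit ball, and $f(0)=0$ by (A.1). So $K_Y(\psi)=0$. It follows that the $m$-th derivative of $K_Y$ vanishes on $(-1,1)$. By parity, $K_Y$ is a polynomial of degree at most $m-2$ there. Hence $U_Y$ is a polynomial of degree at most $m+q-2$, and $U_Y(0)=0$.

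If $\psi\in C_c^\infty(-1,1)$ is even, then $1\otimes p^q\psi$ is also such a Radon transform. By (A.1) and integration by parts,
$$U_1(\psi)=\frac1{(q-1)!}\int\frac{(p^q\psi)^{(q-1)}}p\,dp=\int\psi\,dp .$$
Since $U_1$ is even, $U_1=1$. Setting $u_p(P)=U_P(p)$, we obtain (a).

Let $\alpha$ be the order of $\mathcal U$. Then $|\int U_P\psi|\lesssim\|P\|_{C^\alpha}\|\psi\|_{C^\alpha}$ for $\psi\in C_c^\infty(-1,1)$. By approximation this also holds for $\psi=(1-p^2)^{\alpha+1}\overline{U_P}$. With norms of $U_P$ taken on $[-1,1]$, Markov's inequality gives
$$\int_{-1}^1(1-p^2)^{\alpha+1}|U_P|^2dp\lesssim(m+1)^c\|P\|\,\|U_P\| .$$
It also shows that $|U_P|\ge\|U_P\|/2$ on a subinterval of length at least $c(m+1)^{-2}$. So the left side is at least $c(m+1)^{-c}\|U_P\|^2$, and (b) follows.

By (b) and expansion in spherical harmonics, $u_p$ extends to a distribution. For smooth $\varphi$, the function $p\mapsto u_p(\varphi)$ is continuous, and
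$$\langle\mathcal U,\varphi\otimes\psi\rangle=\int u_p(\varphi)\psi(p)\,dp,\qquad\psi\in C_c^\infty(-1,1).$$
If $\operatorname{supp}\varphi$ misses $Z_{p_0}$, then $\operatorname{supp}\varphi\times I$ misses $Z$ for some open interval $I\subset(-1,1)$ containing $p_0$. Thus $u_p(\varphi)=0$ on $I$, which proves (c). ∎

We shall apply the next lemma to moment determinants of the $u_p$.

**Lemma 5.** *Let $D_N$ be polynomials of degree at most $m_N>0$, with $D_N(0)=1$ and $\log\|D_N\|_{[-1,1]}=o(m_N)$. Let $v:(-1,1)\to[0,\infty]$ be even and measurable, and suppose that*
$$\limsup_{N\to\infty}m_N^{-1}\log|D_N(p)|\le-v(p),\qquad|p|<1 .$$
*Then*
$$\int_{-1}^1\frac{v(p)}{p^2\sqrt{1-p^2}}\,dp\le\pi .$$

*Proof.* The function $g_N(z)=m_N^{-1}\log|D_N(\sin z)|$ is subharmonic, and $g_N(0)=0$. The functions $e^{\pm im_Nz}D_N(\sin z)$ are bounded in the upper and lower half planes respectively. So for non-real $z$,
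$$g_N(z)\le|\operatorname{Im}z|+\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|\varphi-z|^2}\,g_N(\varphi)\,d\varphi .$$
Put $z=\rho e^{i\theta}$ and integrate over $\theta\in[0,2\pi]$. The integral of the left side is non-negative. The $g_N$ are uniformly bounded above on $\mathbb R$, so Fatou's lemma gives
$$\frac1\pi\int_{\mathbb R}v(\sin\varphi)\int_0^{2\pi}\frac{\rho|\sin\theta|}{|\varphi-\rho e^{i\theta}|^2}\,d\theta\,d\varphi\le4\rho .$$
The inner integral is at least $4\rho/(|\varphi|+\rho)^2$. Dividing by $4\rho$ and letting $\rho\to0$, we get $\int_{\mathbb R}v(\sin\varphi)\varphi^{-2}d\varphi\le\pi$. Finally, $v(\sin\varphi)$ has period $\pi$, and $\sum_{k\in\mathbb Z}(\varphi+k\pi)^{-2}=\sin^{-2}\varphi$. The substitution $p=\sin\varphi$ completes the proof. ∎

*Proof of Theorem 2.* Let $\zeta$ be the complex coordinate on $\mathbb S^1$, and put
$$D_N(p)=\det\big(u_p(\zeta^{j-k})\big)_{j,k=1}^N .$$
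By Lemma 4, $D_N(0)=1$ and $\log\|D_N\|_{[-1,1]}=O(N\log N)$. The $(j,k)$ entry has degree at most $|j-k|$. For every permutation $\tau$,
$$\sum_j|j-\tau(j)|\le2\sum_j\Big|j-\frac{N+1}2\Big|\le\frac{N^2}2 .$$
So $\deg D_N\le m_N:=N^2/2$.

Fix $|p|<1$. Expanding two Vandermonde determinants gives Heine's identity
$$N!\,D_N(p)=u_p^{\otimes N}\Big(\prod_{j<k}(\zeta_j-\zeta_k)(\zeta_j^{-1}-\zeta_k^{-1})\Big).$$
For $0<\delta<1$, let $E^\delta$ be the closed $\delta$-neighborhood of $Z_p$ in $\mathbb C$. By Lemma 4(c) and Cauchy's estimates, $|u_p(F)|\le C(p,\delta)\max_{E^\delta}|F|$ whenever $F$ is holomorphic near $E^\delta$. Applying this in each variable, we obtain
$$|D_N(p)|\le C(p,\delta)^N(1-\delta)^{-N(N-1)}\max_{\zeta_1,\dots,\zeta_N\in E^\delta}\prod_{j<k}|\zeta_j-\zeta_k|^2 .$$
Let $N\to\infty$, use (A.3), and then let $\delta\to0$. This gives
$$\limsup_Nm_N^{-1}\log|D_N(p)|\le2\log\operatorname{cap}Z_p .$$
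The function $\operatorname{cap}Z_p$ is even and upper semicontinuous. So Lemma 5 yields (5).

The slice $Z_p^*$ is the preimage under $\zeta\mapsto\zeta^2$ of an arc of length $4\arccos|p|$. Hence $\operatorname{cap}Z_p^*=(1-p^2)^{1/4}$. For this set, integration by parts shows that the left side of (5) is
$$-\frac12\int_{-\pi/2}^{\pi/2}\frac{\log\cos\varphi}{\sin^2\varphi}\,d\varphi=\frac12\int_{-\pi/2}^{\pi/2}\cot\varphi\tan\varphi\,d\varphi=\frac\pi2.\qquad∎$$

For an inversion set $Z$ and $|p|<1$, let $V_p(r)>0$ be the $\mu$-measure of the closed $r$-neighborhood of $Z_p$ in the sphere. Clearly
$$\int_{-1}^1V_p(r)\,dp\le V(Z,r).\tag{10}$$
Let $\varrho(p)$ be the length of the interval $\{r\in(0,1]:V_p(r)\le1/2\}$. This is an even measurable function of $p$.

**Lemma 6.** *For every inversion set, $\int_0^1\varrho(p)p^{-2}dp<\infty$.*

*Proof.* Let $n=\dim\mathcal P_N$, and let $\{P_i\}$ be a real orthonormal basis of $\mathcal P_N\subset L^2(\mu)$. Regard $T_p=(u_p(P_iP_j))$ as an operator on $\mathcal P_N$, and put $D_N(p)=\det T_p$. Then $D_N(0)=1$ and $\deg D_N\le m_N:=n(2N+q-2)$.

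Since $\|P\|\le\sqrt n\,\|P\|_2$ on $\mathcal P_N$, Lemma 4(b) bounds the operator norm of $T_p$ by a number $B=cN^c\ge1$. Thus $\log\|D_N\|_{[-1,1]}\le n\log B=o(m_N)$. By Lemma 5, it is enough to find $\kappa>0$, depending only on $q$, such that
$$\limsup_Nm_N^{-1}\log|D_N(p)|\le-\kappa r\quad\text{whenever }|p|<1,\ 0<r\le1,\ V_p(r)\le1/2.\tag{11}$$
Fix such $p$ and $r$. The $O$ terms below may depend on them.

Let $k(\omega,\xi)$ be the reproducing kernel of $\mathcal P_{\lfloor N/4\rfloor}$, and let $n'$ be the dimension of that space. Put $l=\lfloor Nr/56\rfloor$ and
$$v_\omega(\xi)=\big(k(\omega,\xi)/n'\big)^2\,\beta_{r/4}(|\omega-\xi|)^l .$$
This is a polynomial in $\omega\cdot\xi$ of degree at most $N/2+28l/r\le N$. We have $\|v_\omega\|_1\le1/n'$. Also $v_\omega(\omega)=1$, so $\|v_\omega\|_2^2\ge1/n$. Put $e_\omega=v_\omega/\|v_\omega\|_2$. Schur's test gives
$$\int|\langle P,e_\omega\rangle|^2d\mu(\omega)\le\frac n{n'^2}\|P\|_2^2\le\frac{C_q}n\|P\|_2^2,\qquad P\in\mathcal P_N,\tag{12}$$
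where $C_q$ depends only on $q$.

The set $\Omega=\{\omega:\operatorname{dist}(\omega,Z_p)>r\}$ has measure at least $1/2$. If $\omega\in\Omega$ and $\xi$ is within $r/2$ of $Z_p$, then $|\omega-\xi|\ge r/4$. Let $P\in\mathcal P_N$ with $\|P\|_2=1$. By (6), every derivative of $e_\omega P$ of a fixed order is $O(N^c8^{-l})$ at these points $\xi$. Since $u_p$ is a distribution supported in $Z_p$, we conclude that
$$\|T_pe_\omega\|_2=O(N^c8^{-l})\quad\text{uniformly for }\omega\in\Omega.\tag{13}$$

We may assume that $D_N(p)\ne0$. The operator $H=-\log(B^{-2}T_p^*T_p)$ is positive semidefinite. By Jensen's inequality, $\langle He_\omega,e_\omega\rangle\ge-2\log(\|T_pe_\omega\|_2/B)$. Apply (12) to an orthonormal eigenbasis of $H$, and then use (13). This yields
$$2n\log B-2\log|D_N(p)|=\operatorname{tr}H\ge\frac n{C_q}\int_\Omega\langle He_\omega,e_\omega\rangle\,d\mu(\omega)\ge\frac n{C_q}\big(l\log8-O(\log N)\big).$$
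Division by $m_N$ gives (11). ∎

*Proof of Theorem 1.* Sufficiency follows from Proposition 2 and Lemmas 2 and 3. For necessity, let $Z$ be any inversion set.

Suppose that $q\ge4$. By (10), the set $\{p\in(0,1):V_p(r)>1/2\}$ has length at most $2V(Z,r)$. Since $p^{-2}$ is decreasing,
$$\int_0^1\frac{\varrho(p)}{p^2}\,dp=\int_0^1\int_{\{p\in(0,1):\,V_p(r)\le1/2\}}\frac{dp}{p^2}\,dr\ge\int_0^1\Big(\frac1{2V(Z,r)}-1\Big)dr .$$
By Lemma 6, $\int_0^1dr/V(Z,r)<\infty$. If $V(Z,r)\lesssim rw(r)$, this gives (4).

Suppose that $q=2$. Let $\nu$ be a probability measure on $Z_p$. Its convolution with the uniform distribution on $[-r,r]$ is a probability density supported on a set of measure $V_p(r)$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\frac1{V_p(r)}\le1+2\sum_{j\ge1}|\hat\nu(j)|^2\Big(\frac{\sin jr}{jr}\Big)^2 .$$
Integrate in $r$, use $\int_0^\infty(\sin jr/(jr))^2dr=\pi/(2j)$, and minimize over $\nu$. By (A.4),
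$$\int_0^1\Big(\frac1{V_p(r)}-1\Big)dr\le\pi\log\frac1{\operatorname{cap}Z_p}.$$
By Theorem 2, the function
$$I(r)=\int_0^1\Big(\frac1{V_p(r)}-1\Big)\frac{dp}{p^2}$$
is therefore integrable on $(0,1)$. The Cauchy–Schwarz inequality and (10) give
$$\frac14\log^2\frac1r=\Big(\int_{\sqrt r}^1\frac{dp}p\Big)^2\le V(Z,r)\int_{\sqrt r}^1\frac{dp}{p^2V_p(r)}\le V(Z,r)\big(I(r)+r^{-1/2}\big).$$
Thus $\int_0^1\log^2(1/r)\,dr/V(Z,r)<\infty$. If $V(Z,r)\lesssim rw(r)$, this gives (3). ∎

### 5.4 Proof of Theorem 3

(a) Take $Z$ from Lemma 2 with $w(r)=\log^4(e/r)$, and let $\mathcal K$ be the corresponding kernel (1). For a smooth $g$ on $\mathbb X_2$ and $x\in\mathbb X_1$, put
$$\mathcal Tg(x)=\big\langle\mathcal K,\ (\omega,p)\mapsto g(\omega,p+x\cdot\omega)\big\rangle .$$
Only the values of $g$ near $\{|s|\le3/2\}$ enter, and there $s$ is a smooth coordinate. If $f$ is supported in the interior of $\mathbb X_1$, then $f(x+\cdot)$ is supported in the open unit ball, and its Radon transform is $Rf(\omega,p+x\cdot\omega)$. Hence $\mathcal T(Rf)=f$. Define
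$$d_{1,2}(x,(\omega,s))=\tfrac14\operatorname{dist}\big((\omega,s-x\cdot\omega),Z\big),$$
$$A_{j,k}=\int(\mathcal T\phi_{2,k})\,\phi_{1,j}\,d\mu_1^*,\qquad\ell_{j,k}=\max(m_j,\lambda_{2,k}).$$
The factor $1/4$ makes $d_{1,2}$ $1$-Lipschitz in each variable. Clearly $\lambda_{1,j}\le\sqrt q\,m_j\le\sqrt q\,\ell_{j,k}$.

*The lifting.* As a function of $s$, $\phi_{2,k}$ is a polynomial of degree at most $\lambda_{2,k}$. So $\mathcal T\phi_{2,k}$ is a polynomial in $x$ of degree at most $\lambda_{2,k}$. It follows that $\ell_{j,k}=\lambda_{2,k}$ whenever $A_{j,k}\ne0$, and that
$$\sigma_n(g)=\mathcal T\Big(\sum_kh(\lambda_{2,k}/n)\langle g,\phi_{2,k}\rangle\phi_{2,k}\Big).$$
This proves polynomial preservation with $c^*=2$. For $g=Rf$, the inner sum converges to $g$ with all derivatives. So $\mathcal E(Rf)=f$.

*Joint regularity.* We may assume that $r\le1/16$. Then $d_{1,2}(x,(\omega,s))\le r$ implies $|s|\le7/4$, and there $\mu_2^*$ has a bounded density with respect to $d\mu\,ds$. The image of $\mu_1^*$ under $x\mapsto x\cdot\omega$ has the bounded density $c(1-4t^2)^{q/2-1}$. So both estimates follow from (9).

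*Variation bound.* Since $\mathcal T1=0$, we have $A_{j,k}=0$ unless $\lambda_{2,k}\ge1$. For $n\ge1$ there are $\lesssim n^c$ pairs with $\ell_{j,k}<n$. For each of them, $\|\phi_{1,j}\|$, $\|\phi_{2,k}\|$ and, by (2), $|A_{j,k}|$ are $\lesssim n^c$. This gives the bound for some $Q$.

*Gaussian bound.* Let $K_{2,t}$ be the heat kernel of $\Xi_2$. Then $K_t(x,y)=\mathcal T(K_{2,t}(\cdot,y))(x)$. For $t\le1$, choose a smooth $\chi$ which equals $1$ near $Z$, is supported within $\sqrt t/4$ of $Z$, and has $\|\chi\|_{C^q}\lesssim t^{-q/2}$. Then $\mathcal K=\chi\mathcal K$. If $(\omega,p)\in\operatorname{supp}\chi$ and $z=(\omega,p+x\cdot\omega)$, then $d_{1,2}(x,y)\le\sqrt t+d_2(z,y)$. Hence
$$d_2(z,y)^2\ge\tfrac12d_{1,2}(x,y)^2-t .$$
The required bound now follows from (2) and (A.5). For $t\ge1$ it holds because $|K_t|\lesssim e^{-t/2}$ and $d_{1,2}$ is bounded.

(b) Consider any joint data space which inverts $R$. Fix a smooth function $\chi(s)$ which equals $1$ for $|s|\le1/2$ and vanishes for $|s|\ge1$. For $g\in C^\infty(\mathbb Y)$, group the eigenfunction expansion of $\chi g$ into dyadic blocks $\tau_m\in\Pi_{2^m}(\Xi_2)$. If $\alpha$ is large enough, then $\|\tau_m\|\lesssim2^{-m(Q+1)}\|\chi g\|_{C^\alpha}$.

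By polynomial preservation, $\sigma_n(\tau_m)$ is independent of $n\ge c^*2^m$. The variation bound therefore gives $\sup_n\|\sigma_n(\tau_m)\|\lesssim2^{mQ}\|\tau_m\|$. By dominated convergence,
$$\langle\mathcal K,g\rangle=\mathcal E(\chi g)(0)$$
exists and defines a distribution supported in $\{|s|\le1\}$.

By Proposition 1, $d_{1,2}(0,\cdot)$ vanishes on $\operatorname{supp}\mathcal K$. The Lipschitz property of $d_{1,2}$ and joint regularity then give $V(\operatorname{supp}\mathcal K,r)\lesssim r^{q_2}$ for $r\le1$. Moreover, $\langle\mathcal K,Rf\rangle=f(0)$ when $f$ is supported in the open ball of radius $1/2$. Dilating by $2$ and symmetrizing, we obtain an inversion set $Z$ with $V(Z,r)\lesssim r^{q_2}$. If $q_2\ge1$, this contradicts Theorem 1 with $w=1$. ∎

## Appendix

### A.1 The Radon transform

The following facts are in [10, Chapter I] and [15, Chapter II]. For even $q$ and $f\in C_c^\infty(\mathbb R^q)$,
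$$f(0)=\gamma_q\ \mathrm{p.v.}\!\int_{\mathbb R}\frac1p\int\partial_p^{q-1}Rf(\omega,p)\,d\mu(\omega)\,dp,\qquad\gamma_q=\frac{(-1)^{q/2}\operatorname{Vol}(\mathbb S^{q-1})}{(2\pi)^q}.\tag{A.1}$$
For odd $q$, $f(0)$ is a constant multiple of $\int\partial_p^{q-1}Rf(\omega,0)\,d\mu(\omega)$.

The Helgason–Ludwig theorem describes the range of $R$. A function $g\in C_c^\infty(\mathbb S^{q-1}\times(-1,1))$ is the Radon transform of a smooth function supported in the open unit ball if and only if it is even and satisfies the *moment conditions*: for each $k\ge0$, $\int g(\omega,p)p^kdp$ is the restriction of a homogeneous polynomial of degree $k$ in $\omega$.

### A.2 Polynomials, capacity and heat kernels

We use the Markov and Bernstein inequalities on intervals and spheres. We use Jackson's theorem in the following form [7]: a function $\varphi\in C^\gamma(\mathbb S^{q-1})$ is a sum $\sum_{j\ge0}P_j$ with $P_j\in\mathcal P_{2^j}$ and $\|P_j\|\lesssim2^{-j\gamma}\|\varphi\|_{C^\gamma}$. The Bernstein–Szegő inequality states that a real polynomial $P$ of degree $n$ with $|P|\le1$ on $[-2,2]$ satisfies
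$$(4-p^2)P'(p)^2\le n^2\big(1-P(p)^2\big),\qquad|p|\le2.\tag{A.2}$$

For capacity we refer to [20, Chapter 5]. For a non-empty compact set $E\subset\mathbb C$, the Fekete–Szegő theorem states that
$$\operatorname{cap}E=\lim_{N\to\infty}\ \max_{\zeta_1,\dots,\zeta_N\in E}\ \prod_{j<k}|\zeta_j-\zeta_k|^{2/(N(N-1))}.\tag{A.3}$$
Capacity is continuous along decreasing sequences of compact sets. An arc of length $\theta$ on $\mathbb S^1$ has capacity $\sin(\theta/4)$. The preimage of $E$ under $\zeta\mapsto\zeta^2$ has capacity $(\operatorname{cap}E)^{1/2}$. For $E\subset\mathbb S^1$, the Fourier expansion of the logarithmic energy gives
$$\log\frac1{\operatorname{cap}E}=\inf_\nu\sum_{j\ge1}\frac{|\hat\nu(j)|^2}j,\tag{A.4}$$
where $\nu$ ranges over the probability measures on $E$.

The heat kernel $k_t$ of a closed $q$-dimensional Riemannian manifold satisfies, for each $i\ge0$ (see [12]),
$$|\nabla_z^ik_t(z,y)|\lesssim t^{-(q+i)/2}\exp(-c\,d(z,y)^2/t),\qquad0<t\le1.\tag{A.5}$$
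By the method of images, the same estimate holds for the spaces of Example 1.
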